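\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\risk}{\mathcal{R}_s}

\title{The price of the maximum principle in regression on point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph Laplacian regression and many of its nonlinear relatives have two structural properties: they minimize a convex energy, and they obey a maximum principle. We determine the statistical cost of these properties for $n$ noisy labels on an $m$-dimensional manifold. Among all convex regularizers with a maximum principle, on any graph or hypergraph, the best uniform error for $C^s$ trends is $n^{-\gamma}$ up to logarithms, where
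\[
\gamma=\frac{\bar s}{2\bar s+m+(m-4)_+(\bar s-1)_+},\qquad \bar s=\min(s,2).
\]
Thus for $m\ge5$ no such regularizer is minimax optimal for any $s>1$. None can even recover paraboloids with an error of smaller order than the spacing $n^{-1/m}$ of the data. We then show that this dimension barrier disappears if the energy is given up. We construct a non-variational graph PDE with a maximum principle whose solution attains the exact minimax rate for $s\le2$ in every dimension. No order preserving regressor gains from more than two derivatives.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how accurately a smooth trend can be recovered by a regressor that obeys a maximum principle. The answer depends on whether the regressor is also required to minimize an energy, and the two cases separate in dimension five.

Let $X=\{x_1,\dots,x_n\}$ be points on an $m$-dimensional manifold, with labels $y_i=\mu(x_i)+\xi_i$. A standard way to estimate the trend $\mu$ is to solve
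\begin{equation}\label{eq:var}
\min_{u\in\R^n}\ \beta R(u)+\frac1n\sum_{i=1}^nF(u_i-y_i),
\end{equation}
where $F$ is a convex loss and $R$ is a regularizer built from a graph on $X$. With $f=F'$ and $A$ the gradient of $R$, the minimizer solves the graph PDE
\begin{equation}\label{eq:pde}
\beta A(u)+f(u-y)=0 .
\end{equation}

Garc\'ia Trillos and Murray \cite{GTM} analyzed \eqref{eq:pde} when $A$ is the Laplacian of a neighborhood graph. They trapped the solution between two barriers that absorb the noise. For $\mu\in C^2$ they obtained a uniform error of order $(\log n/n)^{1/(m+2)}$, and they asked whether other regularizers admit similar results. Their rate is the minimax rate for Lipschitz trends. For $C^s$ trends the minimax rate is $(\log n/n)^{s/(2s+m)}$ \cite{Stone}, which is faster when $s=2$.

There are many ways in which one could try to close this gap while keeping the maximum principle. One can change the graph. One can also replace the Dirichlet energy by a $p$-Dirichlet energy, by total variation, by a hypergraph energy, or by a penalty designed for the purpose. We treat all of these options at once, by answering two questions.
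\begin{enumerate}
\item What is the best uniform rate for \eqref{eq:var}, if $R$ may be \emph{any} convex functional with a maximum principle?
\item What is the best uniform rate for \eqref{eq:pde}, if $A$ may be any operator with a maximum principle, whether or not it is a gradient?
\end{enumerate}
Our results are as follows.
\begin{itemize}
\item We answer the first question, up to logarithms, for every $s$ and $m$. The minimax exponent is attainable exactly when $s\le1$, or when $s\le2$ and $m\le4$. For $m\geq5$ the best exponent is $s/((m-2)s+4)$ when $1\le s\le2$, and $1/m$ when $s\geq2$.
\item The best exponent is always attained by a graph Laplacian. On H\"older classes, no nonlinear regularizer with a maximum principle improves on it.
\item We answer the second question up to constants. The best rate is the minimax rate for $\min(s,2)$ derivatives, in every dimension. So the barrier method of \cite{GTM} can reach the minimax rate for $C^2$ trends, but for $m\ge5$ only through equations that do not come from \eqref{eq:var}.
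\end{itemize}

Section \ref{sec:setup} contains the definitions and statements. Section \ref{sec:lit} discusses earlier work and explains the role of the energy. The proofs are in Section \ref{sec:proofs}, except for a linear upper bound, which is in the appendix.

\section{Problem set-up and main results}\label{sec:setup}

\subsection{Set-up}
Let $\M\subset\R^d$ be a smooth compact manifold of dimension $m\ge1$ without boundary. Distances and balls are Euclidean. We regard $X\subset\M$ as fixed, and assume that for some constant $\Lambda$
\begin{align}
\Lambda^{-1}nr^m\le\#\big(X\cap B(x,r)\big)&\le\Lambda nr^m &&\text{for }x\in\M,\ \ \Lambda(\log n/n)^{1/m}\le r\le1,\label{eq:D1}\\
\#\{(i,j):|x_i-x_j|\le r\}&\le\Lambda n(1+nr^m)&&\text{for }r>0.\label{eq:D2}
\end{align}
Independent samples from a density bounded above and below have both properties with probability at least $1-C\log n/n$. For \eqref{eq:D1} use Chernoff's bound on a net. For \eqref{eq:D2} use Chebyshev's inequality at dyadic radii $r\ge n^{-1/m}$, where the count has variance at most $Cn^3r^{2m}$.

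The labels are $y_i=\mu(x_i)+\xi_i$, with $\xi_i$ independent $N(0,\sigma^2)$ variables. The loss $F$ is $C^2$ with $0<\alpha\le F''\le1$. We set
\[
\zeta_i:=-f(-\xi_i)
\]
and assume $\E\zeta_i=0$. This holds for even $F$. For other losses it holds after a translation, which amounts to estimating the modified trend of \cite{GTM}.

We identify functions on $X$ with vectors, and write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, $\|u\|^2=\langle u,u\rangle$ and $\|u\|_\infty=\max_i|u_i|$. Gradients and subgradients on $\R^n$ refer to this inner product. For $s>0$ let $\Hs$ consist of the restrictions to $\M$ of the functions in the unit ball of $C^s(\R^d)$. The uniform risk of a regressor $\hat u=\hat u(y)$ is
\[
\risk(\hat u):=\sup_{\mu\in\Hs}\E\|\hat u-\mu\|_\infty .
\]
A regressor is \emph{order preserving} if $y\le y'$ implies $\hat u(y)\le\hat u(y')$.

Constants $c,C$ depend only on $\M,\Lambda,s,\sigma,\alpha$, and $n$ is assumed large in terms of these. They never depend on $R$, $A$ or $\beta$.

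\subsubsection{Regularizers with a maximum principle}
We call $R:\R^n\to(-\infty,\infty]$ \emph{admissible} if it is proper, convex, lower semicontinuous, and
\begin{equation}\label{eq:sub}
R(u\wedge v)+R(u\vee v)\le R(u)+R(v)\qquad\text{for all }u,v .
\end{equation}
This is the nonlinear Beurling--Deny condition \cite{Bar,CG}. For the squared loss it characterizes the convex regularizers for which \eqref{eq:var} is order preserving at every $\beta>0$. We let $\mathcal V$ be the set of regressors given by \eqref{eq:var} with admissible $R$ and $\beta>0$. Both $R$ and $\beta$ may depend in any way on $X$, $\M$, $s$ and $\sigma$.

Every functional $\sum_{i,j}\Psi_{ij}(u_i-u_j)$ with convex $\Psi_{ij}:\R\to\R$ is admissible. This covers the Dirichlet energy, the $p$-Dirichlet energies and total variation on any weighted graph. Normalized Laplacians, powers of order at most one of graph Laplacians, and Lipschitz or monotonicity constraints also give admissible regularizers. So do the hypergraph energies $\sum_HW_H(\max_Hu-\min_Hu)^p$ with $p\ge1$.

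\subsubsection{Graph PDEs with a maximum principle}
We call a continuous map $A:\R^n\to\R^n$ \emph{elliptic} if
\begin{equation}\label{eq:ell}
A_i(u)\ge A_i(v)\quad\text{whenever $u-v$ attains its maximum at $i$}.
\end{equation}
This is the property of the graph Laplacian on which the maximum principle of \cite{GTM} rests. It implies that $A$ is unchanged when a constant is added to $u$. We let $\mathcal P$ be the set of regressors given by \eqref{eq:pde} with elliptic $A$ and $\beta>0$.

\subsection{Main results and discussion}
Throughout,
\[
\bar s:=\min(s,2),\qquad \gamma:=\frac{\bar s}{2\bar s+m+(m-4)_+(\bar s-1)_+}.
\]

\begin{theorem}[Variational regressors]\label{thm:var}
For every $s>0$ and $m\ge1$,
\[
c\,(\log n)^{-2}\,n^{-\gamma}\le\inf_{\hat u\in\mathcal V}\risk(\hat u)\le C\,(\log n)\,n^{-\gamma}.
\]
The upper bound is attained by the Dirichlet energy of a weighted graph on $X$.
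\end{theorem}

For $s\ge2$ the obstruction is already present in mean square. It occurs on a family with finitely many parameters, placed around an arbitrary trend.

\begin{theorem}[Paraboloids]\label{thm:par}
Fix $\kappa>0$. Let $\mu_0:X\to\R$ be arbitrary, and set
\[
\mu_\theta(x)=\mu_0(x)+\theta_0+(\theta_1,\dots,\theta_d)\cdot x+\theta_{d+1}|x|^2,\qquad\theta\in[-\kappa,\kappa]^{d+2}.
\]
Every $\hat u\in\mathcal V$ satisfies
\[
\sup_\theta\big(\E\|\hat u(\mu_\theta+\xi)-\mu_\theta\|^2\big)^{1/2}\ge c
\begin{cases}
n^{-2/(m+4)},&m\le3,\\
(\log n/n)^{1/4},&m=4,\\
n^{-1/m},&m\ge5.
\end{cases}
\]
The constant may depend on $\kappa$, but not on $\mu_0$.
\end{theorem}

Least squares has error of order $n^{-1/2}$ on this family. For the squared loss and $\mu_0\in C^2$, the theorem is sharp up to a constant when $m\le4$, and up to a factor $(\log n)^{1/m}$ when $m\geq5$ (see the appendix).

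Our last result shows that the term $(m-4)_+(\bar s-1)_+$ is not caused by the maximum principle alone.

\begin{theorem}[Graph PDEs]\label{thm:pde}
For every $s>0$ and $m\ge1$,
\[
c\Big(\frac{\log n}n\Big)^{\frac{\bar s}{2\bar s+m}}\le\inf_{\hat u\in\mathcal P}\risk(\hat u)\le C\Big(\frac{\log n}n\Big)^{\frac{\bar s}{2\bar s+m}} .
\]
The lower bound holds for every order preserving regressor.
\end{theorem}

For $C^2$ trends in dimension $m\geq5$, the exponent is therefore $1/(m+2)$ in \cite{GTM}, $1/m$ for the best admissible regularizer, and $2/(m+4)$ for the best graph PDE.

All three theorems rely on the following comparison statement. Its proof is short, so we give it here.

\begin{proposition}[Maximum principle]\label{prop:max}
Let $A$ be elliptic. If $y\le y'$ and $\beta A(u)+f(u-y)\le\beta A(v)+f(v-y')$, then $u\le v$. The regressors in $\mathcal P$ and in $\mathcal V$ are well defined and order preserving.
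\end{proposition}

\begin{proof}
At a point $i$ where $u-v$ is largest, \eqref{eq:ell} gives $f(u_i-y_i)\le f(v_i-y_i')$. Hence $u_i-v_i\le y_i-y_i'\le0$. This proves the first claim, and with it uniqueness and order preservation for \eqref{eq:pde}. For existence, consider the faces $\{u_i=\pm M\}$ of a large cube $[-M,M]^n$. There $\pm A_i(u)\ge\pm A_i(0)$, so the $i$-th component of the left side of \eqref{eq:pde} has sign $\pm$. The Poincar\'e--Miranda theorem gives a solution.

The objective $J_y$ in \eqref{eq:var} is strongly convex, so it has a unique minimizer. Let $u,v$ be the minimizers for $y\le y'$. By \eqref{eq:sub} and the convexity of $F$, we have $J_y(u\wedge v)+J_{y'}(u\vee v)\le J_y(u)+J_{y'}(v)$. Thus $u\wedge v=u$.
\end{proof}

To prove the lower bounds in Theorems \ref{thm:var} and \ref{thm:par}, we multiply both the regularizer and the noise by a factor $t\le1$. If the original regressor has error $a$, the rescaled one has error $O(a)$. Its Jacobian is a nonnegative matrix, which we view as an averaging kernel. The main step shows that the width of this kernel shrinks like $\sqrt t$ until it is about $a$. The kernel then averages too few labels to remove even the reduced noise.

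For the upper bound in Theorem \ref{thm:pde} we use barriers of the form introduced in \cite{GTM}:
\[
v+\zeta/\beta\pm\rho .
\]
Here $\rho$ is a constant and $v$ approximates the trend. The new point is to take $v$ with values in a lattice $a\mathbb Z$. We arrange that the difference of two such functions has no narrow peaks. This allows us to design an operator that averages the noise over many points without flattening $v$.

\begin{remark}[Scope]
The lower bounds concern the fitted values at the labeled points. They persist when any number of unlabeled points is added, since minimizing a finite nonnegative admissible functional over some of its variables gives an admissible functional. They do not concern graphs or tuning parameters chosen from the labels. Theorems \ref{thm:var} and \ref{thm:par} also do not restrict what can be achieved by smoothing the minimizer afterwards.
\end{remark}

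\begin{remark}[The two constructions]
The graph in Theorem \ref{thm:var} is built using $\M$. For $s>1$, the operator in Theorem \ref{thm:pde} uses only $X$, $m$, $s$ and one large constant. It is local, and it is a max-min of polynomially many affine expressions. The degree of that polynomial grows with the dimension, and we make no claim of practical efficiency.
\end{remark}

\section{Literature review and comparison of techniques}\label{sec:lit}

\subsection{Graph regularizers and their rates}
Earlier work studies one regularizer at a time. Green, Balakrishnan and Tibshirani \cite{GBT} proved that Laplacian regularization on neighborhood graphs is minimax over $H^1$ in mean square for $m\le3$, and nearly so for $m=4$. They, and Sadhanala, Wang and Tibshirani \cite{SWT} on grids, argued that it is suboptimal for $m\geq5$. These are the closest precedents we know for the role of dimension four. For $s\le1$, Theorem \ref{thm:var} shows that a better graph removes any such loss on H\"older classes. For $s>1$ it shows that no admissible regularizer does.

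Nonlinear admissible regularizers are studied in \cite{ElA,ST,Hein,HR}. Pointwise formulas and bounds for total variation were obtained recently in \cite{ChG,Zhang}. The suboptimality of least squares over large classes goes back to Birg\'e and Massart \cite{BM}, and the preprint \cite{LSE} establishes it in the uniform norm for the Lipschitz constraint. Higher powers of the Laplacian \cite{GTMT} can use more smoothness, but in general they violate \eqref{eq:sub}.

To our knowledge, no lower bound of the present kind was known for the whole admissible class. Celentano and Montanari \cite{CM} prove a barrier for all symmetric convex penalties in a different problem, linear regression with Gaussian design.

\subsection{Order barriers and sources of the methods}
It is classical that positivity limits accuracy, both for linear approximation operators \cite{Kor} and for difference schemes \cite{God}. The lower bound in Theorem \ref{thm:pde} is a simple statistical counterpart. Condition \eqref{eq:ell} is the ellipticity of monotone difference schemes \cite{Ob}. In learning, the game theoretic $p$-Laplacian \cite{Calder} is a non-variational example.

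Our lower bounds use the resolvent identity for monotone operators \cite{Brezis}, the Hamilton--Jacobi equation for the Moreau envelope, and integration by parts against a prior as in the van Trees inequality \cite{GL}. The operator in Theorem \ref{thm:pde} has the min-max form known for operators with a comparison principle \cite{GS}. It resembles the games of Kohn and Serfaty \cite{KS}, in which a player proposes a Taylor polynomial. Adding random offsets before rounding is the classical device of dithering \cite{Rob}. The appendix uses finite volume weights \cite{EGH} and Nash's inequality \cite{CKS}.

\subsection{Variational vs.\ non-variational equations}
The exponent $\gamma$ can be guessed from the linear case. Suppose that $m\ge5$, $1\le s\le2$, and that we want error $a$. We may smooth at scale $h=a^{1/s}$. We may also merge points at distance $\ell=a$, but no further, because the trend can have slope one. The symbol of a graph Laplacian grows at most quadratically, so noise at scale $\ell$ is damped at best by the factor $\ell^2/h^2$. This gives the requirement
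\[
(\ell^2/h^2)\,(n\ell^m)^{-1/2}\lesssim a,\qquad\text{that is,}\qquad a\gtrsim n^{-s/((m-2)s+4)}.
\]

This heuristic does not apply to nonlinear equations, whose linearization changes with the labels. Indeed, Theorem \ref{thm:pde} shows that its conclusion is false for some of them. The energy restores the conclusion through identity \eqref{eq:Q2} below, which links the linearizations at different strengths of regularization.

\section{Proof of main results}\label{sec:proofs}

Section \ref{sec:order} proves the lower bound in Theorem \ref{thm:pde}. By Proposition \ref{prop:max}, this also gives the lower bound in Theorem \ref{thm:var} when $m\le4$ or $s\le1$. Sections \ref{sec:resc} and \ref{sec:par} prove Theorem \ref{thm:par}. Taken with $\mu_0=0$ and $\kappa$ small, it covers $m\ge5$, $s\ge2$. Section \ref{sec:mid} treats the remaining case $m\geq 5$, $1<s<2$. Section \ref{sec:scheme} constructs the graph PDE.

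\subsection{Order preserving regressors}\label{sec:order}
Let $h=c_1(\log n/n)^{1/(2\bar s+m)}$. By \eqref{eq:D1} there are $N\ge ch^{-m}$ data points $z_1,\dots,z_N$ at mutual distance at least $2h$. If $s\le2$, put
\[
q_k=b_k=\kappa h^s\chi((x-z_k)/h),
\]
where $\chi$ is smooth, supported in the unit ball, and $\chi(0)=1$. If $s>2$, put
\[
q_k=\kappa(h^2-|x-z_k|^2),\qquad b_k=(q_k)_+ .
\]
For a small constant $\kappa$ we have $q_k\in\Hs$. Moreover $q_k\le b_k$, $q_k(z_k)=\kappa h^{\bar s}$, and $b_kb_l=0$ for $k\ne l$.

Suppose that $\hat u$ is order preserving and $\risk(\hat u)\le\kappa h^{\bar s}/8$. Let $E=\{y:\|\hat u(y)\|_\infty\ge\kappa h^{\bar s}/2\}$, and let $\Prob_\mu$ be the law of $\mu+\xi$. Markov's inequality gives $\Prob_0(E)\le1/4$. Since $\hat u(b_k+\xi)\ge\hat u(q_k+\xi)$ at $z_k$, it also gives $\Prob_{b_k}(E)\ge3/4$. On the other hand, by \eqref{eq:D1},
\[
\chi^2\Big(\frac1N\sum_k\Prob_{b_k},\Prob_0\Big)=\frac1{N^2}\sum_k\big(e^{n\|b_k\|^2/\sigma^2}-1\big)\le Ch^m\exp(Cnh^{2\bar s+m}).
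\]
For small $c_1$ the right side tends to zero, which is a contradiction. \qed

\subsection{Rescaling the regularizer and the noise}\label{sec:resc}
Fix $\hat u\in\mathcal V$ and absorb $\beta$ into $R$. For $0<t\le1$ define
\[
T_t(y):=\operatorname*{argmin}_v\Big\{tR(v)+\tfrac12\|v-y\|^2\Big\},\qquad w^t:=T_t(\mu+t\zeta)-\mu .
\]
We use the following standard facts \cite{Brezis}. The relation $v=T_t(y)$ is equivalent to $y-v\in t\,\partial R(v)$. Both $T_t$ and $I-T_t$ are $1$-Lipschitz for $\|\cdot\|$, and both are gradients of convex functions. In addition, $T_t$ is order preserving by Proposition \ref{prop:max}. Since $\zeta$ has a density, the Jacobian $G^t$ of $T_t$ at $\mu+t\zeta$ exists almost surely, and
\begin{equation}\label{eq:G}
G^t\text{ is symmetric with spectrum in }[0,1],\qquad G^t_{ij}\ge0,\qquad\frac1n\sum_{i,j}G^t_{ij}\le1 .
\end{equation}

\begin{lemma}\label{lem:resc}
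Let $0<t'<t\le1$.
\begin{enumerate}
\item[(a)] $\|w^t\|\le2\|\hat u(\mu+\xi)-\mu\|$.
\item[(b)] $\|w^t\|^2\ge\|w^{t'}\|^2+\|w^t-w^{t'}\|^2$.
\item[(c)] If $\risk(\hat u)\le a\le1/8$ and $2\mu\in\Hs$, then $\E\|(|w^t|-8a)_+\|^2\le C/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e=\hat u(\mu+\xi)-\mu$. The vector $-f(e-\xi)$ is a subgradient of $R$ at $\mu+e$. Its components are $\zeta_i-b_ie_i$ with $b_i\in[\alpha,1]$. Hence
\begin{equation}\label{eq:res}
\hat u(\mu+\xi)=T_t\big(\mu+t\zeta+(1-tb)e\big),\qquad0\le1-tb_i\le1.
\end{equation}
Part (a) follows because $T_t$ is $1$-Lipschitz.

For (b), note that $\zeta-w^t/t\in\partial R(\mu+w^t)$. With $g=w^t-w^{t'}$, monotonicity of $\partial R$ gives $(1/t'-1/t)\langle w^{t'},g\rangle\ge\|g\|^2/t$. So $\langle w^{t'},g\rangle\ge0$, which is (b).

For (c), the trends $\mu\pm4a$ belong to $\Hs$. With probability at least $1/2$, the regressor has uniform error at most $4a$ for both. On this event, apply \eqref{eq:res} to $\mu+4a$. The argument of $T_t$ is then at least $\mu+t\zeta$, so
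\[
T_t(\mu+t\zeta)\le\hat u(\mu+4a+\xi)\le\mu+8a .
\]
The lower bound $\mu-8a$ is obtained in the same way. Thus $Z=\|(|w^t|-8a)_+\|$ vanishes with probability at least $1/2$, which implies $\E Z^2\le3\operatorname{Var}Z$. As a function of $\xi$, $Z$ is $n^{-1/2}$-Lipschitz for the Euclidean norm. The Gaussian Poincar\'e inequality gives $\operatorname{Var}Z\le\sigma^2/n$.
\end{proof}

Now let $\mu=\mu_0+\sum_p\theta_p\varphi_p$ for finitely many functions $\varphi_p$. Let $\theta$ be independent of $\xi$, with a smooth density $\pi$ that decays exponentially together with its derivatives. We write $\EE$ for expectation over $(\theta,\xi)$, and keep $\E$ for $\xi$ alone. Put $\partial_p=\partial/\partial\theta_p$ and
\[
\bar G^t:=\EE G^t,\qquad Q_p(t):=\frac1t\langle\varphi_p,(I-\bar G^t)\varphi_p\rangle .
\]

\begin{lemma}\label{lem:Q}
For $0<t\le1$,
\begin{align}
Q_p(t)&=\frac1t\int\partial_p\pi\ \E\langle\varphi_p,w^t\rangle\,d\theta,\label{eq:Q1}\\
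Q_p(t)&=Q_p(1)+\int_t^1\frac1{2\tau^2}\int\partial_p^2\pi\ \E\|w^\tau\|^2\,d\theta\,d\tau .\label{eq:Q2}
\end{align}
\end{lemma}

\begin{proof}
The map $\theta\mapsto w^t$ is Lipschitz, and $\partial_pw^t=-(I-G^t)\varphi_p$ for almost every $(\theta,\xi)$. Integration by parts gives \eqref{eq:Q1}. Next, let
\[
V_t:=\min_v\Big\{R(v)-\langle\zeta,v\rangle+\frac1{2t}\|v-\mu\|^2\Big\}.
\]
The unique minimizer is $\mu+w^t$, and the envelope formulas read
\[
\partial_pV_t=-\frac1t\langle\varphi_p,w^t\rangle,\qquad\partial_tV_t=-\frac1{2t^2}\|w^t\|^2 .
\]
By \eqref{eq:Q1} and a second integration by parts,
\[
Q_p(t)-Q_p(1)=-\E\int\partial_p\pi\ \partial_p(V_t-V_1)\,d\theta=\E\int\partial_p^2\pi\ (V_t-V_1)\,d\theta .
\]
The formula for $\partial_tV_t$ now gives \eqref{eq:Q2}.
\end{proof}

The next lemma says that a narrow kernel leaves noise behind. Set $\lambda=\alpha/4$.

\begin{lemma}\label{lem:CR}
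If $\frac1n\sum_{|x_i-x_j|\le r}\bar G^t_{ij}\ge\frac12$, then $\EE\|w^t-w^{\lambda t}\|^2\ge ct^2/(1+nr^m)$.
\end{lemma}

\begin{proof}
We have $\partial w^t_i/\partial\xi_j=tG^t_{ij}f'(-\xi_j)$. By Gaussian integration by parts and \eqref{eq:G},
\[
M_{ij}:=\sigma^{-2}\EE\big[(w_i^t-w_i^{\lambda t})\xi_j\big]\ge\alpha t\bar G^t_{ij}-\lambda t\bar G^{\lambda t}_{ij}.
\]
Summing over the pairs with $|x_i-x_j|\le r$ gives at least $\alpha tn/4$. Bessel's inequality gives $\sum_{i,j}M_{ij}^2\le\sigma^{-2}n\,\EE\|w^t-w^{\lambda t}\|^2$. The claim follows from Cauchy--Schwarz and \eqref{eq:D2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:par}}\label{sec:par}
Let $a>0$ be an upper bound for the supremum in the statement. We may assume that $a$ is smaller than any given constant. Let $\varphi_0,\dots,\varphi_{d+1}$ be the constant $1$, the $d$ coordinate functions, and $|x|^2$. Let $\pi$ be a fixed smooth density supported in $[-\kappa,\kappa]^{d+2}$.

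By Lemma \ref{lem:resc}(a), $\E\|w^t\|^2\le4a^2$ on the support of $\pi$. So \eqref{eq:Q1} gives $Q_p(1)\le Ca$, and \eqref{eq:Q2} gives $Q_p(t)\le Ca+Ca^2/t$. The matrix $I-\bar G^t$ is positive semidefinite, so by Cauchy--Schwarz
\[
|\langle\varphi_p,(I-\bar G^t)\varphi_q\rangle|\le Cta\qquad\text{for all $p,q$ and }a\le t\le1 .
\]
The case $p=q=0$ gives $\frac1n\sum_{i,j}\bar G^t_{ij}\ge3/4$. Also, by symmetry,
\[
\frac1{2n}\sum_{i,j}\bar G^t_{ij}|x_i-x_j|^2=\sum_{p=1}^d\langle\varphi_p,(I-\bar G^t)\varphi_p\rangle-\langle\varphi_{d+1},(I-\bar G^t)\varphi_0\rangle\le Cta .
\]
The entries of $\bar G^t$ are nonnegative, so Markov's inequality shows that Lemma \ref{lem:CR} applies with $r=C\sqrt{ta}$. We apply it at $t_k=\lambda^k$ and add the results using Lemma \ref{lem:resc}(b):
\begin{equation}\label{eq:sum}
a^2\ge c\sum_{k\geq0:\ t_k\ge a}\frac{t_k^2}{1+n(t_ka)^{m/2}} .
\end{equation}

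First keep a single term, with $Ka\le t_k\le Ka/\lambda$ and $cK^2\ge2$, $K\geq1$. This gives $n(t_ka)^{m/2}\ge1$, and hence $a\ge cn^{-1/m}$, which is the claim for $m\ge5$. This bound also allows us to drop the $1$ from the denominators in \eqref{eq:sum}, so that
\[
na^{2+m/2}\ge c\sum_{t_k\ge a}t_k^{2-m/2}.
\]
The sum is at least $1$, and for $m=4$ it is at least $c\log(1/a)$. The other two cases follow. \qed

\subsection{Smoothness between one and two}\label{sec:mid}
Let $m\ge5$ and $1<s<2$, so that $1/\gamma=m-2+4/s>m$. Fix $\hat u\in\mathcal V$, and put $L=\log n$ and $a=\max(\risk(\hat u),n^{-1/m})$. We may assume $a\le n^{-\gamma}$. Since $\gamma<1/m$, it is enough to prove $a\ge cL^{-2}n^{-\gamma}$.

We now have to test with oscillating functions of small amplitude, and the bound $Ca^2$ for the inner integral in \eqref{eq:Q2} is too weak for them. We improve it as follows. A narrow kernel cannot distinguish an oscillating perturbation from its tangent plane, and the prior barely notices a small change of plane. This gives a closed inequality for the width of the kernel.

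\emph{Step 1: the prior.} Consider the scales $h=2^{-j}\operatorname{diam}\M$, $j\geq0$, down to a smallest scale $h_0$ chosen so that
\[
aL^2\le h_0^s\le4aL^2 .
\]
Take $\mu_0=0$. The functions $\varphi_p$ are $1$, the coordinates $x^{(1)},\dots,x^{(d)}$, and, for each scale $h$,
\[
h^s\cos(x^{(k)}/h),\qquad h^s\sin(x^{(k)}/h),\qquad k=1,\dots,d.
\]
Let $P_h$ be the set of indices of these last $2d$ functions. There are $O(L)$ indices in all. Since $\sum_hh^{s-1}\min(1,r/h)\le Cr^{s-1}$, there is $c_0>0$ such that $2\mu\in\Hs$ whenever $\max_p|\theta_p|\le c_0$.

Let the $\theta_p$ be independent, with density proportional to $1/\cosh(C_1L\theta_p)$. Then
\begin{equation}\label{eq:prior}
|\partial_p\pi|\le CL\pi,\qquad|\partial_p\partial_q\pi|\le CL^2\pi .
\end{equation}
We fix $C_1$ so large that the event $\{\max_p|\theta_p|>c_0\}$ has probability at most $n^{-2}$. On this event we use the bound $\|w^t\|\le\|w^t|_{\theta=0}\|+C\max_p|\theta_p|$, so it contributes at most $C/n$ to $\EE\|w^t\|^2$. Off it we use Lemma \ref{lem:resc}(c). For all $t\in(0,1]$ we obtain
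\begin{equation}\label{eq:trunc}
\EE\|(|w^t|-8a)_+\|^2\le C/n,\qquad\EE\|w^t\|^2\le Ca^2 .
\end{equation}

\emph{Step 2: measuring the width.} Define
\[
B(t):=\max_h\ h^{-s}\sum_{p\in P_h}Q_p(t).
\]
This function is continuous by \eqref{eq:Q2}. By \eqref{eq:Q1}, \eqref{eq:prior} and \eqref{eq:trunc}, $B(1)\le CLa$. With $\chi_h(z)=\sum_k(1-\cos(z^{(k)}/h))$, the addition formula for the cosine gives
\begin{equation}\label{eq:cos}
d\Big(1-\frac1n\sum_{i,j}\bar G^t_{ij}\Big)+\frac1n\sum_{i,j}\bar G^t_{ij}\,\chi_h(x_i-x_j)=\frac t{h^{2s}}\sum_{p\in P_h}Q_p(t)\le tB(t)h^{-s}.
\end{equation}
Both terms on the left are nonnegative.

Let $\psi_h(z)=\min(|z|^2/h^2,|z|/h)$. For $|z|\le\operatorname{diam}\M$, let $h'$ be the smallest scale with $h'\ge\max(h,|z|)$. Then $\chi_{h'}(z)\ge|z|^2/(3h'^2)$, so $\psi_h(z)\le12(h'/h)\chi_{h'}(z)$. We sum over all $h'\ge h$ and use $s>1$ to get
\begin{equation}\label{eq:psi}
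\frac1n\sum_{i,j}\bar G^t_{ij}\,\psi_h(x_i-x_j)\le CtB(t)h^{-s}.
\end{equation}

\emph{Step 3: comparison with tangent planes.} Fix $p\in P_h$ and an index $i$. Write the first order Taylor polynomial of $\varphi_p$ at $x_i$ as $\sum_qb_{iq}\varphi_q$, where $q$ runs over the $d+1$ affine basis functions. Then $|b_{iq}|\le Ch^{s-1}$. The remainder $\tilde\varphi^i=\varphi_p-\sum_qb_{iq}\varphi_q$ satisfies
\[
\tilde\varphi^i(x_i)=0,\qquad|\tilde\varphi^i(x_j)|\le2h^s\psi_h(x_i-x_j).
\]
Let $D_i=\sum_qb_{iq}\partial_q$. Then $(\partial_p-D_i)w^t=-(I-G^t)\tilde\varphi^i$, and the $i$-th component of this identity is
\[
(\partial_p-D_i)w_i^t=\sum_jG^t_{ij}\,\tilde\varphi^i(x_j).
\]
We write $\partial_p^2=D_i^2+(\partial_p-D_i)(\partial_p+D_i)$ and integrate by parts once:
\[
\int\partial_p^2\pi\ (w^t_i)^2\,d\theta=\int D_i^2\pi\ (w^t_i)^2\,d\theta-2\int(\partial_p+D_i)\pi\ \,w^t_i\sum_jG^t_{ij}\,\tilde\varphi^i(x_j)\,d\theta .
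\]
Average over $i$ and $\xi$. By \eqref{eq:prior} and \eqref{eq:trunc},
\[
\Big|\int\partial_p^2\pi\ \E\|w^t\|^2d\theta\Big|\le CL^2h^{2s-2}a^2+CLh^s\,\EE\Big[\frac1n\sum_{i,j}|w_i^t|\,G^t_{ij}\,\psi_h(x_i-x_j)\Big].
\]
In the last expectation we use $|w^t_i|\le8a+(|w^t_i|-8a)_+$. By \eqref{eq:psi}, the first part contributes at most $CatB(t)h^{-s}$. For the second part we use $\psi_h\le C/h$, $\|G^t1\|\le1$ and \eqref{eq:trunc}, and get at most $Ch^{-1}n^{-1/2}$. Since $h\ge h_0$,
\begin{equation}\label{eq:key}
h^{-s}\Big|\int\partial_p^2\pi\ \E\|w^t\|^2d\theta\Big|\le CL^2a^2h_0^{s-2}+\frac CL\,tB(t)+CLh_0^{-1}n^{-1/2}.
\end{equation}
The third term is bounded by the first, because $a^2h_0^{s-1}\ge a^{3-1/s}\ge a^{5/2}\ge n^{-1/2}$. Here we used $a\ge n^{-1/m}$ and $m\ge5$.

\emph{Step 4: conclusion.} Let $t_0=Lah_0^{s-2}$. Then $1/n\le t_0\le CL^3a^{2-2/s}\le1$. Inserting \eqref{eq:key} into \eqref{eq:Q2} gives
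\[
B(t)\le CLa+\frac CL\int_t^1B(\tau)\frac{d\tau}\tau\qquad\text{for }t_0\le t\le1 .
\]
By Gronwall's inequality, $B(t_0)\le CLa\,t_0^{-C/L}\le CLa$. Hence
\[
t_0B(t_0)h_0^{-s}\le C(La/h_0)^2,
\]
and $La/h_0\to0$. By \eqref{eq:cos}, $\frac1n\sum_{i,j}\bar G^{t_0}_{ij}\ge3/4$. Let $r=C_2La$, so that $r\le h_0$. For $|z|>r$ we have $\psi_{h_0}(z)\ge r^2/h_0^2$. So by \eqref{eq:psi}, the pairs with $|x_i-x_j|>r$ contribute at most $1/4$ to this sum if $C_2$ is large.

Lemma \ref{lem:CR} and \eqref{eq:trunc} now give $t_0^2\le Ca^2\,n(La)^m$. Since $t_0\ge L^3a^2h_0^{-2}$ and $h_0\le C(aL^2)^{1/s}$, we obtain
\[
1\le Cn\,a^{m-2+4/s}L^{m-6+8/s}\le Cn\,(aL^2)^{1/\gamma}.
\]
This completes the proof of the lower bound in Theorem \ref{thm:var}. \qed

\subsection{A minimax optimal graph PDE}\label{sec:scheme}
We prove the upper bound in Theorem \ref{thm:pde}. For $s\le1$ it is attained by the graph Laplacian of the appendix, and the case $s>2$ follows from the argument for $s=2$. So let $1<s\le2$, and set
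\[
h=(\log n/n)^{1/(2s+m)},\qquad a=h^s,\qquad\text{so that }\ nh^m=a^{-2}\log n .
\]

Choose a maximal $h$-separated subset of $X$, and call its elements centers. Assign to each $x\in X$ a nearest center $z(x)$, so that $|x-z(x)|\le h$. For $\mu$ in the unit ball $\mathcal B$ of $C^s(\R^d)$, define the rounded Taylor polynomial
\[
g_\mu(x):=\Big\lfloor\frac{\mu(z)}a\Big\rfloor+\Big\lfloor\frac{h\nabla\mu(z)}a\Big\rfloor\cdot\frac{x-z}h,\qquad z=z(x),
\]
where vectors are rounded by components. Given a constant $K\geq1$ and offsets $\omega_j\in\{0,\frac12\}$, set
\[
g_\mu^+(x):=g_\mu(x)+K\frac{|x-z(x)|}h,\qquad v^-_\mu(x_j):=a\lfloor g_\mu(x_j)+\omega_j\rfloor,\qquad v^+_\mu(x_j):=a\lfloor g^+_\mu(x_j)+\omega_j\rfloor .
\]
By Taylor's theorem, $\|ag_\mu-\mu\|_\infty\le Ca$ and $\|v^\pm_\mu-\mu\|_\infty\le(C+K)a$. For $\mu,\nu\in\mathcal B$ define
\[
S(i,\mu,\nu):=\big\{j:\ |x_j-x_i|\le8h,\ \ (v^-_\nu-v^+_\mu)(x_j)\ge(v_\nu^--v_\mu^+)(x_i)\big\}.
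\]
A ball of radius $9h$ contains boundedly many centers, and each center carries $d+1$ integers of size $O(1/a)$. So the functions $g_\mu$ have at most $n^C$ different restrictions to the points within $8h$ of $x_i$. In particular there are at most $n^C$ different sets $S(i,\mu,\nu)$.

\begin{lemma}[No narrow peaks]\label{lem:peak}
There are a constant $K$ and offsets $\omega$ such that every set $S(i,\mu,\nu)$ has at least $cnh^m$ elements.
\end{lemma}

\begin{proof}
Let $z=z(x_i)$, $\tilde x=(x-z)/h$ and $N=(g_\nu-g_\mu)(z)\in\mathbb Z$. Let $p$ be the projection of $h\nabla(\nu-\mu)(z)/a$ onto the tangent space $T_z\M$. For $x\in\M$ the normal component of $\tilde x$ is $O(h|\tilde x|^2)$, and $h^2/a\le1$. So there is $C_0$, independent of $K$, such that for $x\in X$
\begin{equation}\label{eq:lin}
|(g_\nu-g_\mu)(x)-N-p\cdot\tilde x|\le
\begin{cases}C_0|\tilde x|&\text{if }z(x)=z,\\ C_0&\text{if }|\tilde x|\le7 .\end{cases}
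\end{equation}
Fix $K\ge4C_0+2$, and put $D=g_\nu-g_\mu^+$.

We choose the offsets so that the following holds for every center $z$ and every $\mu\in\mathcal B$. For at least a quarter of the points $x_j\in B(z,h/(4K))$, the fractional part of $g_\mu^+(x_j)+\omega_j$ is at least $1/2$. Such offsets exist. Indeed, for each $j$ exactly one of the two values of $\omega_j$ has this property. By \eqref{eq:D1} and Hoeffding's inequality, independent uniform offsets fail with probability at most $n^C\exp(-cnh^m)<1$.

\emph{Case 1: $|p|\le K-C_0$.} If $z(x)=z$, then \eqref{eq:lin} gives $N-2K|\tilde x|\le D(x)\le N$. Since $N$ is an integer, $(v_\nu^--v_\mu^+)(x_i)\le aN$. The points $x_j\in B(z,h/(4K))$ have $z(x_j)=z$, and so $N-\frac12\le D(x_j)\le N$. If in addition $g_\mu^+(x_j)+\omega_j$ has fractional part at least $1/2$, then $(v^-_\nu-v^+_\mu)(x_j)=aN$. All these indices $j$ belong to $S(i,\mu,\nu)$.

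\emph{Case 2: $|p|>K-C_0$.} Pick a point of $\M$ with $\tilde x=5p/|p|+O(h)$. Every $x_j$ within distance $h$ of it has $|\tilde x_j|\le7$ and $p\cdot\tilde x_j\ge3|p|$. By \eqref{eq:lin},
\[
D(x_j)-D(x_i)\ge(3|p|-C_0-K)-(|p|+C_0)\ge K-4C_0\ge2 .
\]
The function $(v_\nu^--v_\mu^+)/a$ differs from $D$ by less than one, so $j\in S(i,\mu,\nu)$.

In both cases the claim follows from \eqref{eq:D1}.
\end{proof}

We define the operator by
\begin{equation}\label{eq:A}
A_i(u):=\max_{\mu'\in\mathcal B}\ \min_{\nu\in\mathcal B}\ \frac1{\#S(i,\mu',\nu)}\sum_{j\in S(i,\mu',\nu)}\Big[(u-v^+_{\mu'})(x_i)-(u-v^+_{\mu'})(x_j)\Big].
\end{equation}
The maximum and minimum involve at most $n^C$ different expressions. Each is a row of a directed graph Laplacian applied to $u$, plus a constant. Hence $A$ is continuous and satisfies \eqref{eq:ell}.

Let $Z$ be the largest absolute value of the average of $\zeta$ over any of the sets $S(i,\mu',\nu)$. These sets do not depend on the labels, and the $\zeta_j$ are independent, centered and sub-Gaussian. By Lemma \ref{lem:peak},
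\[
\E Z\le C\sqrt{\frac{\log n}{nh^m}}=Ca,\qquad\E\|\zeta\|_\infty\le C\sqrt{\log n}.
\]
Let $\mu\in\mathcal B$ be the true trend. Define the barriers
\[
u^\pm:=v^\pm_\mu+\frac\zeta\beta\pm\rho,\qquad\rho:=\max_\pm\|v_\mu^\pm-\mu\|_\infty+\frac{\|\zeta\|_\infty}\beta+\frac Z\alpha .
\]
Choosing $\mu'=\mu$ in \eqref{eq:A} gives $\beta A_i(u^+)\ge\zeta_i-Z$. For $u^-$, we answer each $\mu'$ with $\nu=\mu$. By the definition of $S(i,\mu',\mu)$, the function $v_\mu^--v_{\mu'}^+$ then makes a nonpositive contribution, and so $\beta A_i(u^-)\le\zeta_i+Z$.

Next, $u^+-\mu\ge Z/\alpha$ and $u^--\mu\le-Z/\alpha$. Since $f'\ge\alpha$ and $f(-\xi_i)=-\zeta_i$,
\[
f(u_i^+-y_i)\ge-\zeta_i+Z,\qquad f(u_i^--y_i)\le-\zeta_i-Z .
\]
Thus $u^+$ is a supersolution of \eqref{eq:pde} and $u^-$ is a subsolution. By Proposition \ref{prop:max} the solution $\hat u$ lies between them, so $\|\hat u-\mu\|_\infty\le2\rho$. We conclude that $\risk(\hat u)\le Ca$ for every $\beta\ge\sqrt{\log n}/a$. \qed

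\appendix

\section{Proof of the upper bound in Theorem \ref{thm:var}}

Define $h$ and $\ell\le h$ by
\[
h^{\bar s}=C_1(\log n/n)^\gamma,\qquad\ell=h^{\max(\bar s,1)}.
\]
Note that $\gamma\le1/m$. For large $C_1$, \eqref{eq:D1} therefore applies to radii between $\ell/4$ and $1$.

\emph{The graph.} Let $\{z_k\}$ be a maximal $\ell$-separated subset of $\M$, and let $\Omega_k\subset\M$ be its Voronoi cells for the Euclidean distance. Assign each data point to one cell containing it. Cell $k$ receives $n_k$ points, and both $n_k/n$ and the volume of $\Omega_k$ are comparable to $\ell^m$.

Each cell has boundedly many neighbors, and neighbors satisfy $\ell\le|z_k-z_l|\le2\ell$. The chords $z_l-z_k$ make an angle $O(\ell)$ with $\M$, so their bisecting hyperplanes are transversal to $\M$ near the cell. If three cells meet, their centers form a uniformly nondegenerate and nearly tangent triangle. So triple intersections have codimension at least two. Hence, up to a null set, $\partial\Omega_k$ is the disjoint union of the faces $\Omega_k\cap\Omega_l$. These have areas $\sigma_{kl}\le C\ell^{m-1}$ and outer normals $(z_l-z_k)/|z_l-z_k|+O(\ell)$. Set
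\[
W_{kl}=\frac{\sigma_{kl}}{|z_k-z_l|},\qquad(\Delta_\ell U)_k=\frac n{n_k}\sum_{l\neq k}W_{kl}(U_k-U_l).
\]

On $X$, give weight $W_{kl}/(n_kn_l)$ to each pair of points in different cells $k$ and $l$, and weight $M$ to each pair in the same cell. Let $R(u)$ be one quarter of the weighted sum of $(u_i-u_j)^2$ over ordered pairs. Let $A=\nabla R$, which is elliptic, and let $\beta=h^2$.

\emph{Reduction to a linear problem on cells.} Let $u^0$ solve $\beta A(u^0)+u^0=\mu+\zeta$, and let $e=\|u^0-\mu\|_\infty$. Since $f'\geq\alpha$, the functions $u^0\pm(1+1/\alpha)e$ are a supersolution and a subsolution of \eqref{eq:pde}. So $\|\hat u-\mu\|_\infty\le Ce$ by Proposition \ref{prop:max}.

As $M\to\infty$, the matrix $(I+\beta A)^{-1}$ converges to the map that averages over each cell and then applies $(I+h^2\Delta_\ell)^{-1}$. It is enough to bound the error of this limit, and then take $M$ large.

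\emph{Bias.} Let $\varphi\in C^2(\R^d)$. On the face $\Omega_k\cap\Omega_l$, its normal derivative is
\[
\frac{\varphi(z_l)-\varphi(z_k)}{|z_l-z_k|}+O(\ell\|\varphi\|_{C^2}).
\]
The divergence theorem on $\Omega_k$ gives $\|\Delta_\ell\varphi\|_\infty\le C\|\varphi\|_{C^2}$. Take for $\varphi$ a mollification of $\mu$ at scale $h$ with an even kernel, so that $|\varphi-\mu|\le Ch^{\bar s}$ and $\|\varphi\|_{C^2}\le Ch^{\bar s-2}$. The oscillation of $\mu$ on a cell is at most $C\ell^{\min(s,1)}=Ch^{\bar s}$. The operator $(I+h^2\Delta_\ell)^{-1}$ is a contraction in the uniform norm. Therefore the bias is at most $Ch^{\bar s}$.

\emph{Variance.} View $U$ as a piecewise constant function on $\M$, and let $\mathcal E(U)=\frac12\sum_{k,l}W_{kl}(U_k-U_l)^2$. By Cauchy--Schwarz, the total variation of $U^2$ is at most $C\mathcal E(U)^{1/2}\|U\|_{L^2}$. We combine the embedding $BV(\M)\subset L^{m/(m-1)}(\M)$ with H\"older's inequality $\|U\|_{L^2}^{m+1}\le\|U\|_{L^1}\|U\|^m_{L^{2m/(m-1)}}$. This gives the Nash inequality
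\[
\|U\|_{L^2}^{2+4/m}\le C\big(\mathcal E(U)+\|U\|_{L^2}^2\big)\|U\|_{L^1}^{4/m}.
\]
It remains true when the volumes of the cells are replaced by the masses $n_k/n$.

Let $p_t$ be the kernel of $e^{-t\Delta_\ell}$ with respect to these masses. By \cite[Theorem 2.1]{CKS}, the Nash inequality implies $p_t(k,k)\le Ct^{-m/2}$ for $t\le1$. Also, $p_t(k,k)$ is nonincreasing in $t$ and is at most $n/n_k$. The operator $(I+h^2\Delta_\ell)^{-2}$ has kernel $\int_0^\infty te^{-t}p_{h^2t}\,dt$. So the noise term at each cell is sub-Gaussian with variance proxy $C\mathcal K/n$, where
\[
\mathcal K=\int_0^\infty te^{-t}\big(1+(h^2t+\ell^2)^{-m/2}\big)dt\le C
\begin{cases}h^{-m},&m\le3,\\ h^{-4}\big(1+\log(h/\ell)\big),&m=4,\\ h^{-4}\ell^{4-m},&m\ge5.\end{cases}
\]
It follows that
\[
\risk(\hat u)\le Ch^{\bar s}+C\sqrt{\mathcal K\log n/n}\le C(\log n/n)^\gamma,
\]
except that a further factor $\sqrt{\log n}$ appears when $m=4$ and $s>1$. Since $\gamma<1/2$, this proves the upper bound in Theorem \ref{thm:var}. It also proves the upper bound in Theorem \ref{thm:pde} for $s\le1$. \qed

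\medskip
For the squared loss and $\mu\in C^2$, the same estimates bound the root mean square error by $C(h^2+\sqrt{\mathcal K/n})$, provided that $\ell=h^2\ge C_1(\log n/n)^{1/m}$. Optimizing in $h$ gives the sharpness claimed after Theorem \ref{thm:par}.

\end{document}
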